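# What the Expectile Periodogram Can Detect: Exact Thresholds for a Hidden Periodicity in Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectile and quantile periodograms are computed at many levels and read as images of frequency against level. We determine which weak periodicities such an image can reveal when the observations are independent and their distribution is modulated by one sinusoid of unknown frequency. For any fixed finite set of regular convex losses, the answer depends on one number: the least Fisher information of a modulation that produces the same peak heights. Above a critical value, an explicit test detects the cycle without knowing the noise law. Below it, the image can be coupled with that of pure noise so that all ordinates agree to within a negative power of the sample size, which defeats every numerically stable test.

For modulations of one real parameter, the quantile periodogram approaches the threshold of the best test on the raw data as the grid of levels is refined. The expectile periodogram does the same for Gaussian amplitude modulation. However, for every noise law with a positive, locally Lipschitz density and more than two moments, there are one-parameter modulations for which its efficiency is arbitrarily close to zero. Among regular M-quantile losses, only the check loss never loses information by discarding phases when the modulation moves all levels in the same direction.

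## 1. Introduction

The search for hidden periodicities is the oldest use of the ordinary periodogram (PG). Fisher (1929) based a test on its largest ordinate. The null distribution of this maximum is known for wide classes of noise (Davis and Mikosch, 1999; Lin and Liu, 2009; Cerovecki et al., 2020), and Cai et al. (2016) found sharp detection boundaries for sinusoids added to Gaussian noise. These results concern cycles in the mean. A cycle in the spread or shape of the distribution need not produce any peak in the PG.

One remedy is to change the loss in the trigonometric regression that defines the PG. The check loss gives the quantile periodogram (QP) of Li (2008, 2012). The asymmetric squared loss of Newey and Powell (1987) gives the expectile periodogram (EP) of Chen et al. (2024), and Chen and Song (2025) use an asymmetric Huber loss. Each loss has a level parameter, so each periodogram is an image indexed by frequency and level. Chen et al. (2024) compare the EP and QP by simulation and feed both images to a classifier. They argue that the EP is built from a more informative transformation of the data, and they show that it is smoother across levels.

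It has remained unclear how much evidence of a cycle such an image contains, and which loss preserves the most. The limit theorems of Chen et al. (2024) and Chen and Song (2025) treat one level and a fixed number of frequencies. In regression, an optimal combination of quantiles approaches the Fisher information bound (Zhao and Xiao, 2014), but it uses signed coefficients. The spectral envelope (McDougall et al., 1997) and cross-level periodograms (Dette et al., 2015; Kley et al., 2016) likewise use the relative phases of different transformations. The EP and QP discard these phases. We know of no result that measures the cost of doing so.

This paper computes that cost exactly for independent observations, the setting of Fisher's test. We show that the detection threshold of a multi-level periodogram is the value of a phase retrieval problem. The lower bound covers every numerically stable function of the whole image. For the QP the problem involves a first derivative in the level, and taking a modulus costs nothing in the fine-grid limit when one real parameter is modulated. For the EP it involves a second derivative, and the cost is unbounded. Smoothness of the loss is enough to cause such a loss on fine grids.

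Section 2 defines the periodograms, the model and the information measure. Section 3 gives the detection threshold. Section 4 compares losses, and Section 5 discusses the scope of the results. The theorems are proved in Appendix A.

## 2. Multi-Level Periodogram and Periodogram Information

### 2.1 Multi-Level Periodogram

Let $\omega_\nu:=2\pi\nu/n$, $q:=\lfloor (n-1)/2\rfloor$ and $\mathbf x_t(\omega):=[1,\cos\omega t,\sin\omega t]^\top$. Fix convex losses $\rho_1,\dots,\rho_d$ with right derivatives $\psi_1,\dots,\psi_d$. For $1\le\nu\le q$ and $1\le j\le d$, let $[\hat\beta_1,\hat\beta_2,\hat\beta_3]^\top$ be any minimizer of $\sum_{t=1}^n\rho_j(y_t-\mathbf x_t(\omega_\nu)^\top\boldsymbol\beta)$. Put

$$
z_{\nu j}:=\frac{\sqrt n}{2}(\hat\beta_2-i\hat\beta_3),\qquad P_{\nu j}:=|z_{\nu j}|^2,\qquad \mathbf z_\nu:=[z_{\nu1},\dots,z_{\nu d}]^\top .
$$

We call the array $(P_{\nu j})$ the multi-level periodogram.

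The main examples are the M-quantile losses of Breckling and Chambers (1988),

$$
\rho_\alpha(u):=|\alpha-1\{u<0\}|\,\rho(u), \tag{1}
$$

where $\rho\not\equiv0$ is even and convex with $\rho(0)=0$. The level runs over a grid $0<\alpha_1<\dots<\alpha_d<1$. The mesh of the grid is $\max_j(\alpha_{j+1}-\alpha_j)$, with $\alpha_0:=0$ and $\alpha_{d+1}:=1$. The choice $\rho(u)=|u|$ gives the QP. The choice $\rho(u)=u^2$ gives the EP, and $\sqrt n\,\mathbf z_\nu$ is then the expectile discrete Fourier transform (EDFT).

Throughout, the noise law $F$ has a positive, locally Lipschitz density $f$ on $\mathbb R$, and $p>2$ is fixed. We impose two conditions on the losses.

- **C1.** $\sup_u\{\psi_j(u+1)-\psi_j(u)\}<\infty$ for each $j$.
- **C2.** There are $\mu_j\in\mathbb R$ and $\eta_j>0$ such that $\int\psi_j(x-\mu_j-a)\,dF(x)=-a/\eta_j+O(a^2)$ as $a\to0$. The functions $k_j:=\eta_j\psi_j(\cdot-\mu_j)$ lie in $L^p(F)$ and are linearly independent.

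Write $\mathbf k:=[k_1,\dots,k_d]^\top$ and $\mathbf K:=\int\mathbf k\mathbf k^\top dF$, and let $\mathbf R$ be the corresponding correlation matrix. Its entries are nonnegative because the $k_j$ are nondecreasing.

**Remark 1:** Both conditions hold on every grid for the quantile and asymmetric Huber losses. They hold for $\rho(u)=|u|^r$, $1<r\le2$, when $\int|x|^p dF<\infty$. In each case $\psi_j$ is a compactly supported function of bounded variation plus a function with bounded first and second derivatives. Hence $a\mapsto\int\psi_j(x-a)\,dF$ has a negative, locally Lipschitz derivative. Linear independence holds because the rightmost singular points of the $k_j$ are distinct. The only $k_j$ without a singular point is the linear function at expectile level $1/2$.

### 2.2 Hidden Periodicity Model

Let $\mathcal H$ be the space of complex functions in $L^2(F)$ with mean zero, with inner product $\langle u,v\rangle:=\int u\bar v\,dF$ and norm $\|\cdot\|$. Put

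$$
L:=\log n,\qquad a_n:=2\sqrt{L/n}.
$$

Fix a compact interval $\Omega\subset(0,\pi)$ of positive length and a score $s\in\mathcal H\cap L^p(F)$.

Under the null law $\mathbb P_0$, the $y_t$ are i.i.d. with law $F$. Under the alternative $\mathbb P_{\omega,\varphi}$, they are independent with densities $f_{nt}$ such that, uniformly in $\omega\in\Omega$ and $\varphi\in\mathbb R$,

$$
\sum_{t=1}^n\int\Big[\sqrt{f_{nt}}-\sqrt f\,\Big\{1+\frac{a_n}{2}\operatorname{Re}\big(s\,e^{i(\omega t+\varphi)}\big)\Big\}\Big]^2dx\longrightarrow0. \tag{2}
$$

Every such $s$ is the score of some alternative, by Lemma 1 in the appendix.

Suppose one real parameter $\vartheta$ of a family $f_\vartheta$, with $f_0=f$, oscillates as $ba_n\cos(\omega t+\varphi)$. If $\vartheta\mapsto\sqrt{f_\vartheta}$ is twice continuously differentiable in $L^2(dx)$, the left side of (2) is $O(na_n^4)$ and $s$ is **real**. An additive sinusoid has $s=-bf'/f$. Amplitude modulation of i.i.d. noise $\varepsilon_t$,

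$$
y_t=\{1+ba_n\cos(\omega t+\varphi)\}\,\varepsilon_t, \tag{3}
$$

has $s=-b(xf)'/f$. This is the model of Chen et al. (2024) with an independent carrier and a weak modulation. Complex scores arise when two parameters oscillate out of phase.

### 2.3 Periodogram Information

Let $\mathbf m:=\int s\,\mathbf k\,dF\in\mathbb C^d$. A cycle at a Fourier frequency creates a peak of height about $|m_j|^2\log n$ at level $j$. For a positive definite matrix $\boldsymbol\Sigma$, define

$$
N_{\boldsymbol\Sigma}(\mathbf z):=\min_{\mathbf U}|\boldsymbol\Sigma^{-1/2}\mathbf U\mathbf z|,
$$

where $\mathbf U$ ranges over diagonal unitary matrices. This function is Lipschitz and absolutely homogeneous, and it depends only on the moduli $|z_j|$. We define the **periodogram information** as

$$
\mathcal E(s):=N_{\mathbf K}(\mathbf m)^2=\min\big\{\|u\|^2:\ u\in\mathcal H,\ |\langle u,k_j\rangle|=|\langle s,k_j\rangle|\text{ for all }j\big\}. \tag{4}
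$$

The two forms agree because the least $\|u\|^2$ subject to $\int u\,\mathbf k\,dF=\mathbf z$ is $\mathbf z^*\mathbf K^{-1}\mathbf z$.

The analogue that keeps the phases is $\mathcal I(s):=\mathbf m^*\mathbf K^{-1}\mathbf m$, the squared norm of the projection of $s$ on the span of the $k_j$. Thus

$$
\mathcal E(s)\le\mathcal I(s)\le\|s\|^2 .
$$

All three quantities scale with the squared amplitude of the cycle. We call $\mathcal E(s)/\|s\|^2$ the efficiency of the periodogram.

## 3. Asymptotic Analysis

### 3.1 A Multi-Level Fisher Statistic

Put $\bar P_j:=q^{-1}\sum_\nu P_{\nu j}$ and $\tilde P_{\nu j}:=P_{\nu j}/\bar P_j$. The matrix $\mathbf R$ can be estimated from the normalized image itself:

$$
\hat D_{jl}:=q^{-1}\sum_{\nu=1}^q|\tilde P_{\nu j}-\tilde P_{\nu l}|,\qquad \hat R_{jl}:=(1-\hat D_{jl}^2)_+^{1/2}.
$$

Let $\mathcal J$ range over all sets of $J:=\lceil\sqrt L\rceil$ consecutive integers in $\{1,\dots,q\}$. Define

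$$
T_n:=\max_{\mathcal J}\sum_{\nu\in\mathcal J}N_{\hat{\mathbf R}}\big(\tilde P_{\nu1}^{1/2},\dots,\tilde P_{\nu d}^{1/2}\big)^2, \tag{5}
$$

with $T_n:=0$ if $\hat{\mathbf R}$ is not positive definite. With one level and $J=1$, this would be $q$ times Fisher's statistic. The window collects the energy of a cycle that lies between Fourier frequencies.

For comparison, let $\hat K_{jl}:=\hat R_{jl}(\bar P_j\bar P_l)^{1/2}$ and $T_n^{\rm ph}:=\max_{\mathcal J}\sum_{\nu\in\mathcal J}\mathbf z_\nu^*\hat{\mathbf K}^{-1}\mathbf z_\nu$, with the same convention. This statistic uses the phases and is of spectral envelope type.

### 3.2 Large Sample Theory

Let $\mathcal V:=\{1\le\nu\le q:\omega_\nu\in\Omega\}$. For a fixed $\varphi$, let $\bar{\mathbb P}$ be the average of $\mathbb P_{\omega_\nu,\varphi}$ over $\nu\in\mathcal V$.

**Theorem 1** (Detection Threshold). *Assume C1, C2 and (2).*

*(a) Under $\mathbb P_0$, $T_n/\log n\le1+o_P(1)$. Under $\mathbb P_{\omega,\varphi}$, uniformly in $\omega\in\Omega$ and $\varphi$,*

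$$
T_n/\log n\ge\mathcal E(s)-o_P(1).
$$

*These bounds persist if each $P_{\nu j}$ is replaced by any nonnegative number within $1/\log n$ of it. The two bounds also hold for $T_n^{\rm ph}$, with $\mathcal I(s)$ in place of $\mathcal E(s)$.*

*(b) If $\mathcal E(s)<1$, there are $c>0$ and couplings of $\mathbf y\sim\bar{\mathbb P}$ with $\mathbf y^0\sim\mathbb P_0$ such that*

$$
\Pr\Big\{\max_{1\le\nu\le q}\ \max_{1\le j\le d}\big|P_{\nu j}(\mathbf y)-P_{\nu j}(\mathbf y^0)\big|>n^{-c}\Big\}\longrightarrow0 .
$$

*(c) If $\|s\|^2<1$, the total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ tends to zero.*

Part (b) is the main assertion. Heuristically, pure noise puts $\mathbf z_\nu$ near $\sqrt L\,\mathbf z$ with probability about $n^{-\mathbf z^*\mathbf K^{-1}\mathbf z}$, and there are about $n/2$ frequencies. Noise can therefore imitate the peak heights of the cycle, using whichever phases are cheapest. The proof shows that the rest of the image can be matched at the same time.

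Call a sequence of tests *stable* if its rejection probability is a function of $(P_{\nu j})$ that is Lipschitz in the maximum norm, with constant $n^{o(1)}$. Any classifier with such a Lipschitz constant is an example.

**Corollary 1.** *Under the assumptions of Theorem 1, if $\mathcal E(s)<1$, the worst-case power of every stable test is at most its size plus $o(1)$, even when $F$ and $s$ are known. If $\mathcal E(s)>1+\gamma$ with $\gamma>0$, a stable test that depends only on the losses and $\gamma$ has size tending to zero and worst-case power tending to one.*

The first claim follows from (b). For the second, reject with probability $(1-\Delta\log n)_+$, where $\Delta$ is the distance from the observed array to the set $\{T_n>(1+\gamma)\log n\}$, and apply (a).

**Remark 2:** With three or more levels, the image has more entries than the series, so its distant digits may encode the sample. We make no claim about tests that read those digits. Part (c) needs no such restriction: when $\|s\|^2<1$, no test on the raw data works.

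## 4. Comparison of Periodograms

### 4.1 Quantile Periodogram

For $0\le\alpha\le1$, let $S(\alpha):=\int_{\{F(x)<\alpha\}}s\,dF$.

**Theorem 2** (Quantile Periodogram). *For the QP,*

$$
\mathcal E(s)=\sum_{j=0}^d\frac{\big(|S(\alpha_{j+1})|-|S(\alpha_j)|\big)^2}{\alpha_{j+1}-\alpha_j}. \tag{6}
$$

*As the mesh tends to zero, $\mathcal E(s)\to\mathcal E^{\rm Q}(s):=\int_0^1(|S|')^2d\alpha$. If $s$ is real, then $\mathcal E^{\rm Q}(s)=\|s\|^2$.*

For real $s$, Theorems 1 and 2 show that the detection threshold on the raw data is $\|s\|^2=1$. Every cycle above it is detected by the QP on all sufficiently fine grids, without knowledge of $F$ or of which parameter oscillates.

For the QP, $\mathbf R$ is known and may replace $\hat{\mathbf R}$. The summand in (5) then becomes

$$
\sum_{j=0}^d\frac{(r_{\nu,j+1}-r_{\nu j})^2}{\alpha_{j+1}-\alpha_j},\qquad r_{\nu j}:=\{\alpha_j(1-\alpha_j)\tilde P_{\nu j}\}^{1/2},\quad r_{\nu0}:=r_{\nu,d+1}:=0 .
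$$

The efficient statistic is thus the roughness of the root periodogram across levels.

### 4.2 Expectile Periodogram

Let $k_\alpha$ be the function in C2 for the expectile loss at level $\alpha$. Define

$$
\mathcal E^{\rm E}(s):=\min\big\{\|u\|^2:\ u\in\mathcal H,\ |\langle u,k_\alpha\rangle|=|\langle s,k_\alpha\rangle|\text{ for all }\alpha\in(0,1)\big\}.
$$

For $u\in\mathcal H$, put $c_u:=\int xu\,dF$ and $G_u(\mu):=\int(\mu-x)_+u(x)\,dF(x)$, so that $G_u''=uf$.

**Theorem 3** (Expectile Periodogram). *Let $\int|x|^pdF<\infty$. For the EP, $\mathcal E(s)\le\mathcal E^{\rm E}(s)$ on every grid. As the mesh tends to zero, $\mathcal E(s)\to\mathcal E^{\rm E}(s)$ and $\mathcal I(s)\to\|s\|^2$. If $c_s=0$, then*

$$
\mathcal E^{\rm E}(s)=\min\Big\{\int\frac{|G_u''|^2}{f}\,dx:\ u\in\mathcal H,\ c_u=0,\ |G_u|=|G_s|\Big\}. \tag{7}
$$

*Moreover:*

*(a) If $s$ is real and convex with $c_s=0$, then $\mathcal E^{\rm E}(s)=\|s\|^2$. This covers model (3) with centered Gaussian noise.*

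*(b) There is a smooth symmetric density with normal tails for which model (3), with $b\ne0$, has $\mathcal E^{\rm E}(s)<\|s\|^2$.*

*(c) For every $F$, the infimum of $\mathcal E^{\rm E}(s)/\|s\|^2$ over bounded real $s\ne0$ is zero.*

*(d) For every $F$, the infimum of $\mathcal E^{\rm Q}(s)/\mathcal E^{\rm E}(s)$ over bounded complex $s\neq0$ is zero.*

By (c) and scaling, there are one-parameter cycles arbitrarily far above the raw-data threshold that the QP detects, while their EP on any fixed grid can be coupled with that of pure noise. The loss occurs when the modulus is taken: since $\mathcal I(s)\to\|s\|^2$, the EDFT is fully efficient in the fine-grid limit. Part (d) shows that the superiority of the QP does not extend to parameters that oscillate out of phase.

**Remark 3:** At a single level, the efficiency for real $s$ is the squared correlation of $s$ and $k_\alpha$. For Gaussian amplitude modulation, numerical evaluation gives a maximum of about $0.34$ over expectile levels and $0.30$ over quantile levels. Combining levels through (5) raises both values to $1$ in the limit.

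### 4.3 General Asymmetric Losses

Call a periodogram *phase-free* for $F$ if $\mathcal E(s)=\mathcal I(s)$ for every real $s$ with $m_1,\dots,m_d>0$. Such cycles move all levels in the same direction, so they are the case in which phases might seem irrelevant.

**Theorem 4** (Characterization of the Check Loss). *Consider the losses (1).*

*(a) If $\rho$ is a multiple of $|u|$, the periodogram is phase-free for every $F$ and every grid.*

*(b) Suppose $\rho$ is not a multiple of $|u|$, and C1–C2 hold on every grid for every finite normal mixture. Then the periodogram fails to be phase-free for some such mixture and some grid of three levels.*

*(c) Suppose $\rho$ is differentiable, and C1–C2 hold on every grid for a given $F$. Then the periodogram fails to be phase-free for that $F$ on every grid of sufficiently small mesh.*

The proof shows that a phase-free periodogram must satisfy $R_{il}\ge R_{ij}R_{jl}$. On fine grids this fails whenever the curve $\alpha\mapsto k_\alpha/\|k_\alpha\|$ has zero quadratic variation. The corner of the check loss, usually counted as its drawback, supplies the roughness that is needed.

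## 5. Conclusion

The periodogram information (4) gives the exact threshold for stable detection of a weak cycle from a multi-level periodogram. For one-parameter cycles, the QP on a fine grid is nearly as good as the raw data. The EP shares this property for convex, mean-preserving scores, but it can lose almost everything for other scores. Users of expectiles can avoid the loss by keeping the phases of the EDFT.

The results assume independent observations, one sinusoid, and a grid that is fixed as $n\to\infty$ and refined afterwards. They are first-order statements in $\log n$, and we have not studied finite samples. For dependent noise, we expect a cross-spectral matrix to replace $\mathbf K$ in (4). We have not proved this, and Theorem 2 should not be expected to carry over unchanged.

## Appendix A

### A.1 Lemmas and Proofs

We may assume $2<p\le4$. The positive constants $c$ and $C$ may change from line to line, and "w.h.p." means with probability tending to one. Frequencies and phases may depend on $n$, which gives the required uniformity.

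We use two standard inequalities for martingale differences $\xi_t$. If $|\xi_t|\le b$ and the conditional variances sum to at most $\sigma^2$, then (Freedman, 1975)

$$
\Pr\Big\{\Big|\sum\xi_t\Big|>\sigma\sqrt{2x}+bx\Big\}\le2e^{-x}. \tag{8}
$$

For $r>1$, Burkholder's (1973) inequality gives

$$
\mathrm E\Big|\sum_{t=1}^N\xi_t\Big|^r\le C_rN^{\max(1,r/2)}\max_t\mathrm E|\xi_t|^r. \tag{9}
$$

Call a sequence of laws *admissible* if the $y_t$ are independent with densities $(1+h_t)f$, where $\max_t\sup|h_t|\to0$ and, for large $n$, $\max_t\|h_t\|\le n^{-9/20}$. The null law is admissible.

**Lemma 1** (Reduction). *Let $s_n$ be the centered version of $s\,1\{|s|\le n^{1/p}\}$, and let $h_t:=a_n\operatorname{Re}(s_ne^{i(\omega t+\varphi)})$. The densities $(1+h_t)f$ define an admissible law that satisfies (2). Its total variation distance from any other law satisfying (2) tends to zero.*

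**Proof.** We have $\sup|h_t|\le2a_nn^{1/p}\to0$, $\|h_t\|\le a_n\|s\|$ and $\|s-s_n\|^2\le Cn^{2/p-1}$. Since $|\sqrt{1+h}-1-h/2|\le h^2$ for $|h|\le1$, the left side of (2) is at most

$$
Cna_n^2\big(a_n^2n^{2/p}+n^{2/p-1}\big)\longrightarrow0 .
$$

The last claim follows from the triangle inequality and the subadditivity of squared Hellinger distance over products. ∎

From now on, the alternative is the law in Lemma 1. We write $\mathbf m_n:=\int s_n\mathbf k\,dF$, so that $\mathbf m_n\to\mathbf m$.

**Lemma 2** (Maximal Inequality). *Let $\boldsymbol\xi_t\in\mathbb R^d$ be martingale differences in some fixed ordering of $1,\dots,n$, with conditional $p$th moments at most $C$. Let $\mathcal W$ be a set of at most $n^2$ deterministic sequences $(\mathbf w_t)$ with $|\mathbf w_t|\le Ln^{-1/2}$. Suppose that, for each sequence, the conditional variances of $\mathbf w_t^\top\boldsymbol\xi_t$ sum to at most $\sigma_n^2$. Then w.h.p.*

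$$
\max_{\mathcal W}\Big|\sum_t\mathbf w_t^\top\boldsymbol\xi_t\Big|\le\sigma_n\sqrt{2\log(L|\mathcal W|)}+n^{-c}.
$$

**Proof.** Fix $\theta\in(1/p,1/2)$. The probability that some $|\boldsymbol\xi_t|$ exceeds $n^\theta$ is $O(n^{1-p\theta})$. Replace $\boldsymbol\xi_t$ by $\boldsymbol\xi_t1\{|\boldsymbol\xi_t|\le n^\theta\}$ and recenter conditionally. Recentering changes each sum by at most $CLn^{1/2+\theta(1-p)}\le CLn^{\theta-1/2}$, and the conditional variances do not increase. Apply (8) with $b=2Ln^{\theta-1/2}$ and $x=\log(L|\mathcal W|)$. The union bound is $2/L$. ∎

The next lemma is a uniform version of the usual convexity argument (Pollard, 1991). Put

$$
\boldsymbol\zeta_\nu(\mathbf y):=n^{-1/2}\sum_{t=1}^n\mathbf k(y_t)e^{-i\omega_\nu t}.
$$

**Lemma 3** (Linearization). *Under C1, C2 and an admissible law, $\max_{\nu\le q}|\mathbf z_\nu-\boldsymbol\zeta_\nu|\le Cn^{-1/10}$ w.h.p.*

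**Proof.** Fix one loss and drop its index. By shifting the data and rescaling the loss, assume $\mu=0$ and $\eta=1$. Write $\mathbf x_t=\mathbf x_t(\omega_\nu)$ and

$$
\mathbf S(\boldsymbol\beta):=n^{-1}\sum_t\psi(y_t-\mathbf x_t^\top\boldsymbol\beta)\mathbf x_t,\qquad
\mathbf D:=n^{-1}\sum_t\mathbf x_t\mathbf x_t^\top=\operatorname{diag}(1,\tfrac12,\tfrac12).
$$

For small $a$, the function $\psi(\cdot-a)-\psi$ is bounded by C1 and has constant sign. Hence C2 gives $\|\psi(\cdot-a)-\psi\|^2\le C|a|$.

Let $|\boldsymbol\beta|\le n^{-2/5}$ and $\Delta_t(\boldsymbol\beta):=\psi(y_t-\mathbf x_t^\top\boldsymbol\beta)-\psi(y_t)$. By C2 and the Cauchy–Schwarz inequality,

$$
\mathrm E\Delta_t=-\mathbf x_t^\top\boldsymbol\beta+O(n^{-4/5}+n^{-1/5}n^{-9/20}),\qquad \mathrm E\Delta_t^2\le Cn^{-2/5}.
$$

By (8) with $x=n^{1/10}$, outside an event of probability $O(\exp(-n^{1/10}))$,

$$
\mathbf S(\boldsymbol\beta)=\mathbf S(\mathbf 0)-\mathbf D\boldsymbol\beta+O(n^{-13/20}). \tag{10}
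$$

Thus (10) holds w.h.p. for all $\nu$ and all points $\boldsymbol\beta'$ of a $1/n$-net of the ball with $O(n^3)$ points. If $|\boldsymbol\beta-\boldsymbol\beta'|\le1/n$, monotonicity gives

$$
|\Delta_t(\boldsymbol\beta)-\Delta_t(\boldsymbol\beta')|\le\psi(y_t-\mathbf x_t^\top\boldsymbol\beta'+2/n)-\psi(y_t-\mathbf x_t^\top\boldsymbol\beta'-2/n).
$$

The right side is bounded and nonnegative, with mean $O(n^{-4/5})$. A second application of (8) extends (10) to the whole ball.

We have $|\mathrm E\mathbf S(\mathbf 0)|\le Cn^{-9/20}$. By Lemma 2, $\boldsymbol\beta^\circ:=\mathbf D^{-1}\mathbf S(\mathbf 0)$ is therefore $O(n^{-9/20})$ for all $\nu$, w.h.p. On the sphere $|\boldsymbol\beta-\boldsymbol\beta^\circ|=n^{-3/5}$, (10) gives

$$
(\boldsymbol\beta-\boldsymbol\beta^\circ)^\top\mathbf S(\boldsymbol\beta)\le-\tfrac12n^{-6/5}+Cn^{-5/4}<0 .
$$

Since $-n\mathbf S(\boldsymbol\beta)$ is a subgradient of the convex objective, no minimizer lies outside this sphere. Finally, $\sqrt n(\beta_2^\circ-i\beta_3^\circ)/2$ is the corresponding coordinate of $\boldsymbol\zeta_\nu$. ∎

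We also need to split time into interleaved blocks. Let $M\le L$, and let $\lambda_1,\dots,\lambda_M>0$ sum to one. For large $n$ there is a partition $B_1,\dots,B_M$ of $\{1,\dots,n\}$ such that

$$
\Big|\sum_{t\in B_l}e^{i\omega_\nu t}-n\lambda_l1\{\nu=0\}\Big|\le n^{3/5}\qquad(0\le\nu<n,\ 1\le l\le M). \tag{11}
$$

Indeed, if each $t$ is assigned independently to $B_l$ with probability $\lambda_l$, then (11) holds w.h.p. by (8). Fix one such partition. The following lemma uses the truncated second moment method (Ingster and Suslina, 2003).

**Lemma 4** (Undetectable Mixtures). *For $\nu\in\mathcal V$, define a law $\mathbb Q_\nu$ block by block. Given the earlier blocks, the $y_t$ with $t\in B_l$ are independent with densities $(1+h_t^\nu)f$, where $h^\nu_t=\operatorname{Re}(u_l^\nu e^{i\omega_\nu t})$ and $u^\nu_l\in\mathcal H$ may depend on the earlier blocks. Suppose that, for some $\kappa<1$ and $\delta_n\to0$, and for all data,*

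$$
\sup|u_l^\nu|\le\delta_n,\qquad\|u_l^\nu\|\le n^{-9/20},\qquad\frac n4\sum_l\lambda_l\|u_l^\nu\|^2\le\kappa L .
$$

*Then the total variation distance between $|\mathcal V|^{-1}\sum_\nu\mathbb Q_\nu$ and $\mathbb P_0$ tends to zero.*

**Proof.** Let $\Lambda_\nu:=\prod_t\{1+h_t^\nu(y_t)\}$ be the likelihood ratio. Since $0<\nu+\nu'<n$, expanding the real parts and using (11) gives

$$
\sum_{t\in B_l}\int h_t^\nu h_t^{\nu'}dF=\tfrac12n\lambda_l\|u_l^\nu\|^2\,1\{\nu=\nu'\}+O(n^{-3/10}). \tag{12}
$$

Let $\nu\ne\nu'$. Under $\mathbb P_0$, the factor of $\Lambda_\nu\Lambda_{\nu'}$ from block $l$ has conditional mean

$$
\prod_{t\in B_l}\Big(1+\int h_t^\nu h_t^{\nu'}dF\Big)\le\exp(Cn^{-3/10}).
$$

Integrating out the blocks in reverse order gives $\mathrm E_0\Lambda_\nu\Lambda_{\nu'}\le1+o(1)$.

Under $\mathbb Q_\nu$, the variable $\log\{1+h_t^\nu(y_t)\}$ has conditional mean at most $\frac12(1+\delta_n)\|h^\nu_t\|^2$ and conditional variance at most $2\|h^\nu_t\|^2$. By (12), $\sum_t\|h_t^\nu\|^2\le2\kappa L+o(1)$. Fix $\kappa'\in(\kappa,1)$. Chebyshev's inequality gives $\max_\nu\mathbb Q_\nu(\Lambda_\nu>n^{\kappa'})\to0$.

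Let $\tilde\Lambda:=|\mathcal V|^{-1}\sum_\nu\Lambda_\nu1\{\Lambda_\nu\le n^{\kappa'}\}$. Then $\mathrm E_0\tilde\Lambda\to1$ and

$$
\mathrm E_0\tilde\Lambda^2\le n^{\kappa'}/|\mathcal V|+1+o(1)=1+o(1).
$$

Hence $\tilde\Lambda\to1$ in $L^1(\mathbb P_0)$. The part removed by truncation is nonnegative with mean $o(1)$, so the untruncated average also tends to $1$ in $L^1(\mathbb P_0)$. ∎

### A.2 Proof of Theorem 1

**Part (a).** Work under an admissible law, and put $\boldsymbol\zeta_\nu^\circ:=\boldsymbol\zeta_\nu-\mathrm E\boldsymbol\zeta_\nu$.

*Step 1: consistency of $\hat{\mathbf K}$.* The covariance of $\mathbf k(y_t)$ tends to $\mathbf K$ uniformly in $t$. By Lyapunov's theorem and Fourier orthogonality, for any sequences $\nu\ne\nu'$ in $\{1,\dots,q\}$, the pair $(\boldsymbol\zeta^\circ_\nu,\boldsymbol\zeta^\circ_{\nu'})$ converges in law to two independent copies of a circular complex normal vector $\mathbf Z$ with covariance $\mathbf K$. Chebyshev's inequality then gives

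$$
q^{-1}\sum_\nu\Phi(\boldsymbol\zeta_\nu^\circ)\xrightarrow{P}\mathrm E\Phi(\mathbf Z)
$$

for bounded continuous $\Phi$. The $p$th moments of $\boldsymbol\zeta^\circ_\nu$ are bounded by (9), so this extends to continuous $\Phi$ of at most quadratic growth.

Parseval's identity gives $q^{-1}\sum_\nu|\mathrm E\boldsymbol\zeta_\nu|^2=O(n^{-9/10})$. With Lemma 3, it follows that $q^{-1}\sum_\nu|\mathbf z_\nu-\boldsymbol\zeta_\nu^\circ|^2\to0$ in probability. Therefore

$$
\bar P_j\xrightarrow{P}K_{jj},\qquad
\hat D_{jl}\xrightarrow{P}\mathrm E\Big|\frac{|Z_j|^2}{K_{jj}}-\frac{|Z_l|^2}{K_{ll}}\Big|=(1-R_{jl}^2)^{1/2}.
$$

For the last equality, the Hermitian form has eigenvalues $\pm(1-R_{jl}^2)^{1/2}$ after whitening, and the difference of two independent standard exponential variables has mean absolute value one.

As $R_{jl}\ge0$, we obtain $\hat{\mathbf K}\to\mathbf K$ in probability. The summand in (5) equals $N_{\hat{\mathbf K}}(\mathbf z_\nu)^2$. We may thus replace $\hat{\mathbf K}$ by $\mathbf K$ in both statistics, at the cost of a factor $1+o_P(1)$. By Lemma 3, we may also replace $\mathbf z_\nu$ by $\boldsymbol\zeta_\nu$.

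*Step 2: the null.* Fix a window $\mathcal J$ and a unit vector $(\mathbf b_\nu)_{\nu\in\mathcal J}\in\mathbb C^{dJ}$. Then

$$
\operatorname{Re}\sum_{\nu\in\mathcal J}\mathbf b_\nu^*\mathbf K^{-1/2}\boldsymbol\zeta_\nu=\sum_t\mathbf w_t^\top\mathbf K^{-1/2}\mathbf k(y_t),\qquad
\mathbf w_t:=n^{-1/2}\operatorname{Re}\sum_{\nu\in\mathcal J}\bar{\mathbf b}_\nu e^{-i\omega_\nu t}.
$$

Here $\sum_t|\mathbf w_t|^2=1/2$ and $|\mathbf w_t|\le\sqrt{J/n}$. The unit sphere has a $1/L$-net with at most $(3L)^{2dJ}=n^{o(1)}$ points. Lemma 2, applied to all windows and net points, gives

$$
\max_{\mathcal J}\sum_{\nu\in\mathcal J}|\mathbf K^{-1/2}\boldsymbol\zeta_\nu|^2\le\{1+o_P(1)\}L .
$$

Since $N_{\mathbf K}(\mathbf z)\le|\mathbf K^{-1/2}\mathbf z|$, both null bounds follow.

*Step 3: the alternative.* Let $D_n(\theta):=n^{-1}\sum_te^{i\theta t}$. Then $|D_n(\theta)|\le\{n|\sin(\theta/2)|\}^{-1}$ and $\sum_{\nu=0}^{n-1}|D_n(\omega-\omega_\nu)|^2=1$. Because $\omega+\omega_\nu$ stays away from $0$ and $2\pi$ for $1\le\nu\le q$,

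$$
\mathrm E\boldsymbol\zeta_\nu=\sqrt L\,e^{i\varphi}D_n(\omega-\omega_\nu)\,\mathbf m_n+O(\sqrt L/n).
$$

Take the window centered nearest to $n\omega/(2\pi)$. On it,

$$
\sum_{\nu\in\mathcal J}|D_n(\omega-\omega_\nu)|^2=1-O(1/J),\qquad\sum_{\nu\in\mathcal J}|\boldsymbol\zeta_\nu^\circ|^2=O_P(J)=o_P(L).
$$

The Lipschitz property and homogeneity of $N_{\mathbf K}$ give $\sum_{\nu\in\mathcal J}N_{\mathbf K}(\boldsymbol\zeta_\nu)^2=\{\mathcal E(s)+o_P(1)\}L$. The same argument with $|\mathbf K^{-1/2}\cdot|$ gives $\mathcal I(s)$.

Finally, changing each ordinate by at most $1/L$ changes its square root by at most $L^{-1/2}$. This affects none of the three steps.

**Part (c).** Apply Lemma 4 with $M=1$ and $u_1^\nu=a_ne^{i\varphi}s_n$.

**Part (b).** Absorb $e^{i\varphi}$ into $s$. Choose a diagonal unitary $\mathbf U$ with $(\mathbf U\mathbf m)^*\mathbf K^{-1}\mathbf U\mathbf m=\mathcal E(s)<1$. Fix $\nu\in\mathcal V$, and let $\mathbf y$ follow the alternative at frequency $\omega_\nu$.

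We construct a series $\mathbf y'$ whose transform is close to $\mathbf U\boldsymbol\zeta_\nu(\mathbf y)$ at $\nu$ and to $\boldsymbol\zeta_{\nu'}(\mathbf y)$ at every other $\nu'$. The noise at $\nu$ must be rotated along with the signal. We do this by letting each block correct the noise of the preceding block.

*Step 1: construction.* Let $\tilde{\mathbf k}$ be a bounded, centered approximation to $\mathbf k$ in $L^2(F)$. Put

$$
\mathbf g:=\Big(\int\tilde{\mathbf k}\mathbf k^\top dF\Big)^{-1}\tilde{\mathbf k},\qquad\boldsymbol\Gamma:=\int\mathbf g\mathbf g^\top dF .
$$

Then $\int\mathbf k\mathbf g^\top dF=\mathbf I$. If the approximation is close enough, $\boldsymbol\Gamma$ is close to $\mathbf K^{-1}$ and $\kappa_0:=(\mathbf U\mathbf m)^*\boldsymbol\Gamma\mathbf U\mathbf m<1$.

Let $C_0:=5\operatorname{tr}\mathbf K$. Choose $c_0\in(0,1/20]$ such that

$$
\sqrt{\kappa_0}+(8\|\boldsymbol\Gamma\|_{\rm op}C_0c_0)^{1/2}<1. \tag{13}
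$$

Put $M:=\lfloor c_0L\rfloor$, $\lambda_l:=2^{-l}$ for $l<M$, and $\lambda_M:=2^{1-M}$. Take blocks satisfying (11). Then $\lambda_l\ge n^{-1/20}$ and $|B_l|\le2n\lambda_l$.

Given the earlier blocks, draw $y_t'$ for $t\in B_l$ independently with density $(1+\mathbf g^\top\mathbf e_t)f$, where $\mathbf e_t:=\operatorname{Re}(\mathbf v_le^{i\omega_\nu t})$. The conditional mean of $\mathbf k(y'_t)$ is then $\mathbf e_t$. The vectors $\mathbf v_l$ are defined recursively, starting from $\mathbf W_0:=\mathbf 0$:

$$
\mathbf v_l:=a_n\mathbf U\mathbf m_n+\frac{2\chi_l}{\lambda_l\sqrt n}(\mathbf U-\mathbf I)\mathbf W_{l-1},\qquad
\chi_l:=1\Big\{\sum_{1\le j<l}|\mathbf W_j|^2/\lambda_j\le C_0M\Big\},
$$

$$
\mathbf W_l:=n^{-1/2}\sum_{t\in B_l}\{\mathbf k(y_t')-\mathbf e_t\}e^{-i\omega_\nu t}.
$$

*Step 2: the new series is undetectable.* The $\chi_l$ are nonincreasing and $\lambda_{l-1}\le2\lambda_l$. Hence, for all data,

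$$
\sum_l\chi_l|\mathbf W_{l-1}|^2/\lambda_l\le2C_0M .
$$

It follows that $|\mathbf v_l|=O(\sqrt L\,n^{-19/40})=o(n^{-9/20})$, so the densities are valid for large $n$. By Minkowski's inequality,

$$
\Big(\frac n4\sum_l\lambda_l\mathbf v_l^*\boldsymbol\Gamma\mathbf v_l\Big)^{1/2}\le\{(\kappa_0+o(1))L\}^{1/2}+(8\|\boldsymbol\Gamma\|_{\rm op}C_0M)^{1/2}.
$$

By (13), the law $\mathbb Q_\nu$ of $\mathbf y'$ satisfies the conditions of Lemma 4 with $u_l^\nu=\mathbf g^\top\mathbf v_l$.

*Step 3: all corrections are made.* The conditional densities are at most $2f$. Thus $V_l:=|\mathbf W_l|^2/\lambda_l$ has conditional mean at most $4\operatorname{tr}\mathbf K$, and (9) gives $\mathrm EV_l^{p/2}\le C$. Applying (9) with $r=p/2$ to the conditionally centered $V_l$ yields

$$
\sum_lV_l\le4M\operatorname{tr}\mathbf K+O_P(M^{2/p}).
$$

Hence all $\chi_l$ equal one w.h.p. Also $\mathrm E|\mathbf W_M|^2\le C2^{-M}$, so $|\mathbf W_M|\le n^{-c}$ w.h.p.

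*Step 4: coupling the noise.* Generate $\mathbf y$ and $\mathbf y'$ together, block by block, using independent maximal couplings of the conditional laws of $y_t$ and $y'_t$. Both marginal laws are preserved, and the conditional probability that $y_t\ne y_t'$ is at most $n^{-9/20}$. The martingale differences

$$
\boldsymbol\xi_t:=\{\mathbf k(y_t)-\mathrm E\mathbf k(y_t)\}-\{\mathbf k(y'_t)-\mathbf e_t\}
$$

have bounded conditional $p$th moments. By Hölder's inequality, their conditional second moments are $O(n^{-(9/20)(1-2/p)})$.

Put $\boldsymbol\zeta'_{\nu'}:=n^{-1/2}\sum_t\{\mathbf k(y'_t)-\mathbf e_t\}e^{-i\omega_{\nu'}t}$. Lemma 2, with sine and cosine weights, gives w.h.p.

$$
\max_{\nu'\le q}|\boldsymbol\zeta^\circ_{\nu'}(\mathbf y)-\boldsymbol\zeta'_{\nu'}|\le n^{-c}. \tag{14}
$$

*Step 5: comparing the transforms.* Fourier orthogonality gives

$$
\boldsymbol\zeta_{\nu'}(\mathbf y)=\boldsymbol\zeta^\circ_{\nu'}(\mathbf y)+1\{\nu'=\nu\}\sqrt L\,\mathbf m_n,
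$$

and (11) gives

$$
\boldsymbol\zeta_{\nu'}(\mathbf y')=\boldsymbol\zeta'_{\nu'}+1\{\nu'=\nu\}\frac{\sqrt n}2\sum_l\lambda_l\mathbf v_l+O(Ln^{-7/20}).
$$

Note that $\boldsymbol\zeta_\nu'=\sum_l\mathbf W_l$. When all $\chi_l$ equal one,

$$
\frac{\sqrt n}2\sum_l\lambda_l\mathbf v_l=\sqrt L\,\mathbf U\mathbf m_n+(\mathbf U-\mathbf I)(\boldsymbol\zeta_\nu'-\mathbf W_M).
$$

Together with Step 3 and (14), this shows that w.h.p.

$$
\boldsymbol\zeta_\nu(\mathbf y')=\mathbf U\boldsymbol\zeta_\nu(\mathbf y)+O(n^{-c}),\qquad
\max_{\nu'\ne\nu}|\boldsymbol\zeta_{\nu'}(\mathbf y')-\boldsymbol\zeta_{\nu'}(\mathbf y)|=O(n^{-c}).
$$

Since $\mathbf U$ is diagonal and unitary, all coordinates of the two transforms agree in modulus up to $O(n^{-c})$.

*Step 6: conclusion.* Now draw $\nu$ uniformly from $\mathcal V$. By Lemma 4, the coupling extends to a series $\mathbf y^0\sim\mathbb P_0$ that equals $\mathbf y'$ w.h.p. Apply Lemma 3 to $\mathbf y^0$, and to $\mathbf y$ given $\nu$. The square roots of the two periodograms then differ uniformly by $O(n^{-c})$ w.h.p. They are uniformly $O_P(\sqrt L)$, by Lemma 2 applied to $\mathbf y^0$. Squaring and decreasing $c$ proves (b). ∎

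### A.3 Proof of Theorem 2

For $u\in\mathcal H$, let $S_u(\alpha):=\int_0^\alpha u(F^{-1}(v))\,dv$, so that $S=S_s$. Then $S_u(0)=S_u(1)=0$, $\|u\|^2=\int_0^1|S_u'|^2$ and $\langle u,k_j\rangle=-\eta_jS_u(\alpha_j)$. Given the values $w_j=S_u(\alpha_j)$, linear interpolation minimizes $\|u\|^2$. The minimum is

$$
\sum_{j=0}^d\frac{|w_{j+1}-w_j|^2}{\alpha_{j+1}-\alpha_j}. \tag{15}
$$

We have $|w_{j+1}-w_j|\ge\big||w_{j+1}|-|w_j|\big|$, with equality when all $w_j\ge0$. This discrete diamagnetic inequality (see Lieb and Loss, 2001) proves (6).

The function $|S|$ is absolutely continuous, with derivative in $L^2$. The sum (6) is the squared norm of the projection of $|S|'$ on the step functions of the grid. It therefore tends to $\int(|S|')^2$. For real $S$, $(|S|')^2=(S')^2$ almost everywhere. ∎

### A.4 Proof of Theorem 3

The expectile $\mu(\alpha)$ is a continuous increasing bijection from $(0,1)$ onto $\mathbb R$, and $\alpha\mapsto k_\alpha$ is continuous in $L^2(F)$.

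The bound $\mathcal E\le\mathcal E^{\rm E}$ holds because a grid imposes fewer constraints. Along grids with mesh tending to zero, the minimizers in (4) have norm at most $\|s\|$. By continuity of $k_\alpha$, each of their weak limit points satisfies the constraint at every $\alpha$. Weak lower semicontinuity of the norm gives $\mathcal E\to\mathcal E^{\rm E}$ and shows that the minimum defining $\mathcal E^{\rm E}$ is attained.

Since $|\alpha-1\{x<\mu\}|(x-\mu)=\alpha(x-\mu)+(2\alpha-1)(\mu-x)_+$,

$$
\langle u,k_\alpha\rangle=2\eta_\alpha\{\alpha c_u+(2\alpha-1)G_u(\mu(\alpha))\}. \tag{16}
$$

If this vanishes for all $\alpha$, then $c_u=0$ by taking $\alpha=1/2$. Hence $G_u=0$ and $u=0$. The $k_\alpha$ thus span a dense subspace of $\mathcal H$, and $\mathcal I(s)\to\|s\|^2$. If $c_s=0$, (16) shows that the constraints are equivalent to $c_u=0$ and $|G_u|=|G_s|$. This proves (7).

We will use the following fact, obtained by integrating by parts twice. If $H$ is smooth, $H$ and $H'$ decay rapidly, and $u:=H''/f\in L^2(F)$, then $u\in\mathcal H$, $c_u=0$ and $G_u=H$.

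**Part (a).** Let $e_\mu(x):=(x-\mu)_+$ for $\mu>0$ and $e_\mu(x):=(\mu-x)_+$ for $\mu\le0$. Let $\Pi$ project $L^2(F)$ on the orthogonal complement of $1$ and $x$, and put $r_\mu:=\Pi e_\mu$. If $\Pi u=u$, then $G_u(\mu)=\langle u,r_\mu\rangle$.

We first note that $\langle r_\mu,r_{\mu'}\rangle\ge0$. This is a known covariance inequality for convex functions (see Bonnefont et al., 2024). Indeed, Andréief's identity gives

$$
\operatorname{Var}_F(x)\,\langle r_\mu,r_{\mu'}\rangle=\frac16\int\det[1,x_j,e_\mu(x_j)]_{j=1}^3\ \det[1,x_j,e_{\mu'}(x_j)]_{j=1}^3\,dF^{\otimes3}.
$$

Each determinant is the same Vandermonde determinant times a nonnegative second divided difference.

Let $w\ge0$ be the second derivative measure of $s$. The nonnegative function $\int e_\mu\,w(d\mu)$ differs from $s$ by an affine function, so it lies in $L^2(F)$. For measurable $\theta$ with $|\theta|=1$, define $v_\theta:=\Pi\int\theta(\mu)e_\mu\,w(d\mu)$. In particular $v_1=s$. Whenever $\Pi u=u$, Fubini's theorem gives

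$$
\langle u,v_\theta\rangle=\int\bar\theta\,G_u\,dw. \tag{17}
$$

Taking $u=r_{\mu'}$ and conjugating gives $G_{v_\theta}(\mu')=\int\theta(\mu)\langle r_\mu,r_{\mu'}\rangle w(d\mu)$. Hence $|G_{v_\theta}|\le G_s$. By (17), $\|v_\theta\|^2\le\int G_s\,dw=\|s\|^2$.

If $u$ is feasible in (7), write $G_u=\theta G_s$ with $|\theta|=1$. Then $\|s\|^2=\langle u,v_\theta\rangle\le\|u\|\,\|s\|$, which proves the claim. For standard Gaussian noise, the score of (3) is a multiple of $x^2-1$.

**Part (b).** By scaling, take $b=1$. Let $D$ be large and $I:=[1+e^{-D},2]$. Choose a smooth, positive, symmetric density $f$, proportional to a normal density outside a compact set, such that

$$
xf(x)=\frac1{4D(x-1)}\quad\text{on }I,\qquad\int_2^\infty xf(x)\,dx=\frac14 .
$$

Such a density exists because these requirements put mass at most $3/8$ on $[1+e^{-D},\infty)$.

Here $c_s=0$ and $G:=G_s$ is given by $G(\mu)=\int_\mu^\infty xf\,dx>0$. On $I$, the function $G$ decreases from $1/2$ to $1/4$ and satisfies $G''=4D(G')^2$.

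Fix a real nonzero $\chi\in C_c^\infty(1/4,1/2)$ that does not depend on $D$. Let $\phi'=\chi(G)/G^2$ on $I$ and $\phi'=0$ elsewhere. Put $H:=Ge^{i\delta\phi}$. Then $u=H''/f$ is feasible in (7). Outside $I$ we have $|H''|=|G''|$. On $I$,

$$
|H''|^2=\Big(G''-\delta^2\frac{\chi(G)^2}{G^3}\Big)^2+\delta^2\frac{\chi'(G)^2(G')^2}{G^2}.
$$

Substitute $r=G(x)$, and use $(G')^2/f=x|G'|$ and $1\le x\le2$. This gives

$$
\|u\|^2-\|s\|^2\le\delta^2\int_{1/4}^{1/2}\Big\{\frac{2\chi'(r)^2}{r^2}-\frac{8D\chi(r)^2}{r^3}\Big\}dr+O(\delta^4).
$$

The right side is negative if we first take $D$ large and then $\delta$ small.

**Part (c).** We use the fact that taking a modulus is unbounded on second-order Sobolev spaces (compare Bourdaud and Meyer, 1991). Let $\chi\ge0$ be smooth and compactly supported, with $\chi=1$ on $[-1,1]$. For $0<\delta<1$, define bounded scores $s$ and $u$ by

$$
G_s(x)=\chi(x)\sqrt{x^2+\delta^2},\qquad G_u(x)=\chi(x)(x+i\delta).
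$$

Then $s$ is real, $u$ is feasible in (7), and $\|u\|^2\le C$. On $[-1,1]$ we have $G_s''=\delta^2(x^2+\delta^2)^{-3/2}$, so $\|s\|^2\ge c/\delta$. The efficiency is $O(\delta)$.

**Part (d).** Keep $\chi$ from part (c), and let $\chi_0\in C_c^\infty$ equal one near the support of $\chi$. Define $s$ by $G_s=\chi_0+N^{-1}\chi e^{iNx}$, with $N$ large. Then

$$
S(F(x))=G_s'(x)=\chi_0'+(i\chi+\chi'/N)e^{iNx}.
$$

The two terms have disjoint supports, so this function has the same modulus as $V:=\chi_0'+i\chi+\chi'/N$. Hence $\mathcal E^{\rm Q}(s)\le\int|V'|^2/f\,dx=O(1)$.

On the support of $\chi$, $G_s$ does not vanish and $|G_s|''=-N\chi\cos Nx+O(1)$. For every feasible $u$, almost everywhere on this set,

$$
|G_s|''=|G_u|''=\frac{\operatorname{Re}(\bar G_uG_u'')+|G_u'|^2-(|G_u|')^2}{|G_u|}\ge-|G_u''| .
$$

Thus $|G_u''|\ge N\chi\cos Nx-C$, and (7) gives $\mathcal E^{\rm E}(s)\ge cN^2$. ∎

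### A.5 Proof of Theorem 4

**Part (a).** By (15), $\mathcal I(s)$ is the sum (6) without the inner moduli. If $s$ is real and all $m_j>0$, then all $S(\alpha_j)$ have the same sign, and the two sums agree.

**A necessary condition.** Suppose a periodogram is phase-free. Every positive vector $\mathbf m$ is produced by the real score $\mathbf m^\top\mathbf K^{-1}\mathbf k$. Writing $\mathbf z^{\rm abs}$ for the vector of moduli, we obtain by continuity

$$
(\mathbf z^{\rm abs})^\top\mathbf K^{-1}\mathbf z^{\rm abs}\le\mathbf z^*\mathbf K^{-1}\mathbf z\qquad(\mathbf z\in\mathbb C^d).
$$

This inequality passes to any subset of the levels, because the quadratic form of a subset is the minimum of the full form over the remaining coordinates.

Take three distinct levels $i,j,l$ and $(z_i,z_j,z_l)=(1,0,-1)$. The $(i,l)$ entry of the inverse $3\times3$ covariance matrix must then be nonpositive. By the cofactor formula,

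$$
R_{il}\ge R_{ij}R_{jl}. \tag{18}
$$

This is the classical product inequality for inverse M-matrices (Willoughby, 1977).

Let $\psi$ be the right derivative of $\rho$. The level $\alpha$ with location $\mu$ in C2 is determined by

$$
\frac{\alpha}{1-\alpha}=\frac{\int\{-\psi(x-\mu)\}_+\,dF}{\int\{\psi(x-\mu)\}_+\,dF}. \tag{19}
$$

Since $f>0$, this defines a continuous increasing bijection between $\mu\in\mathbb R$ and $\alpha\in(0,1)$.

**Part (b).** The function $\psi$ is not constant on $(0,\infty)$. Choose $u_1,h>0$ with $\psi(u_1)<\psi(u_1+h)$ and $\psi(h/2)>0$. Monotonicity and C1 imply that $\psi(u)/\psi(u+h)\to1$ as $u\to\infty$. We can therefore choose $u_2>u_1$ at which this ratio is larger than at $u_1$.

Take the three points $-u_2-h,\ 0,\ h$ and the three locations $-u_2,\ -u_1,\ h/2$. The permitted triples $(u_1,h,u_2)$ form a set of positive measure. We may thus assume that $\psi$ is continuous at all nine differences between a point and a location.

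Let $F$ be the equal mixture of normal laws with variance $\sigma^2$ centered at the three points, and use the levels given by (19) for the three locations. As $\sigma\to0$, these levels converge in $(0,1)$. The correlations converge to those of three nonzero, nondecreasing vectors in $\mathbb R^3$ whose entries sum to zero.

These vectors lie in a plane and have nonnegative inner products. The ratios of their second to third entries are

$$
\frac{\psi(u_2)}{\psi(u_2+h)},\qquad\frac{\psi(u_1)}{\psi(u_1+h)},\qquad\text{and a negative number}.
$$

Their directions are therefore distinct, and one lies strictly between the other two, at angles $\theta_1,\theta_2>0$. Since $\cos(\theta_1+\theta_2)<\cos\theta_1\cos\theta_2$, inequality (18) fails for small $\sigma$.

**Part (c).** Here $\psi$ is continuous and $\psi(0)=0$. Suppose there are phase-free grids with mesh tending to zero, and keep only their levels in $[1/4,3/4]$.

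Put $\ell_\alpha:=\rho_\alpha'(\cdot-\mu(\alpha))$, a positive multiple of $k_\alpha$. This curve is continuous in $L^2(F)$, and its norm is bounded away from zero on $[1/4,3/4]$. Since $|\rho'_\alpha(u)-\rho'_\alpha(v)|\le|\psi(u)-\psi(v)|$,

$$
\sum_j\|\ell_{\alpha_{j+1}}-\ell_{\alpha_j}\|^2\le C\sum_j(\alpha_{j+1}-\alpha_j)^2+2\int\sum_j\{\psi(x-\mu_j)-\psi(x-\mu_{j+1})\}^2dF(x).
$$

The increments of $\psi$ in the last term are nonnegative. Their sum telescopes and is bounded uniformly in $x$ by C1. Their maximum tends to zero for each $x$, by continuity. Dominated convergence shows that the right side tends to zero.

It follows that $\sum_j(1-R_{j,j+1})\to0$, and hence $\prod_jR_{j,j+1}\to1$. By repeated use of (18), this product is at most the correlation between the first and last levels retained. Thus $k_{1/4}$ and $k_{3/4}$ have correlation one, which contradicts the linear independence in C2. ∎
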